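# Exponential decay of QAOA gradients at intermediate depth on dense random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement cost of a gradient estimate is governed by the second moments of the cost landscape. For the quantum approximate optimization algorithm (QAOA), these moments are understood for very shallow circuits and in the limit of infinite depth. We determine their exponential rate in an intermediate regime. Consider MaxCut on the random graph $G(N,p)$ with fixed $p\in(0,1)$, and $L$ standard QAOA layers with uniformly random angles. For every $\varepsilon>0$ there are $c,C>0$ such that, for large $N$ and all $L\le N^c$, the graph-averaged mean squared gradient lies between $N^{-C}(3/8)^L$ and $N^{C}(3/8+\varepsilon)^L$. In this range, gradients are superpolynomially small precisely when the depth is superlogarithmic. The proof makes no design assumption. It shows that one random graph, reused in every layer, dephases the circuit at almost all times.

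## 1 Introduction

Variational quantum algorithms are trained with gradients estimated from finitely many measurements. Bittel, Watty and Kliesch [1] showed how to allocate these measurements when the second moments of the Fourier coefficients of the cost function are known. For the QAOA [2], their analysis of this prior distinguishes three regimes:

(i) For one layer, the moments are computed exactly.

(ii) For very deep circuits, they are derived from a 2-design assumption.

(iii) In between, simulations on small sparse graphs suggest an exponential decay with the depth.

Understanding regime (iii) is one of the open problems of Ref. [1]. It decides at which depth gradient estimation becomes inefficient.

The difficulty is that a QAOA layer has only two random angles, shared by all qubits. There are no independent local gates to average over. The graph supplies more randomness, but the same graph appears in every layer. Later layers can therefore undo earlier ones, and an approximate echo over a few layers has inverse-polynomial probability. Such events cannot be discarded when bounding an exponentially small average.

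In this work, we determine the decay rate for dense random graphs, up to a depth that is a small power of $N$. It is $3/8$ per layer. The number has a simple origin. If a cost layer acted as complete dephasing, a mixer with angle $\beta$ would damp two-body correlations by $\cos^2\beta$, and the mean of $\cos^4\beta$ is $3/8$. Our task is to justify this picture to exponential accuracy.

### 1.1 Related work

Barren plateaus were identified in Ref. [3]. Depth-dependent bounds are known for circuits with independent local gates [4,5], but correlated parameters can behave differently [6].

The closest result is by Mao, Yuan, Allcock and Zhang [7]. They determine the dynamical Lie algebra of the QAOA on $G(N,1/2)$ and deduce a variance $O(2^{-N})$ for the normalized cost, provided the circuit is deep enough to form a 2-design. The general finite-depth corrections of Ref. [8] involve a spectral gap that has to be bounded separately. Finite-depth variances have been studied analytically for the Grover mixer [9] and numerically for the independent set problem [10]. We know of no earlier proof of exponential decay in the depth for the standard QAOA on random graphs.

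We use several known ideas.

- The graph-averaged path sum was analyzed at fixed depth in Ref. [11].
- Perfect dephasing is familiar from self-dual kicked Ising chains [12], and random diagonal unitaries from design constructions [13].
- Appendix A uses the pinning argument of Refs. [14,15].
- Appendix B borrows the random-order chain rule from the area theorem of coding theory [16]. Its last step resembles Kalai's proof of Arrow's theorem [17].
- The truncation in Appendix E is inspired by path recording [18].

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $|\alpha|_\circ$ for the distance from $\alpha$ to $2\pi\mathbb Z$. Logarithms are natural and $\mathsf H$ is the Shannon entropy. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. We put $\rho=N^{-1/10}$ and $p_0=\min(p,1-p)$. Constants may depend on $p$.

## 2 Second moments of the QAOA

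Let $J$ be the adjacency matrix of a graph $G$ with $N$ vertices and $M$ edges. Define
$$H_c=\tfrac12\sum_{u<v}J_{uv}(Z_uZ_v-1),\qquad H_b=-\tfrac12\sum_uX_u,$$
$$|\theta\rangle=e^{i\beta_LH_b}e^{i\gamma_LH_c}\cdots e^{i\beta_1H_b}e^{i\gamma_1H_c}|+\rangle,\qquad F(\theta)=\langle\theta|H_c|\theta\rangle,$$
where $|+\rangle$ is the uniform superposition. The angles $\theta$ are uniform on $[0,2\pi)^{2L}$. Under $\mathbb E_G$, each edge is present independently with probability $p$.

**Theorem 1.** *Fix $p\in(0,1)$ and $\varepsilon>0$. There are $c,C>0$ such that for $N\ge C$ and $1\le L\le N^c$,*
$$N^{-C}\left(\tfrac38\right)^L\le\mathbb E_G\operatorname{Var}_\theta F\le\mathbb E_{G,\theta}\|\nabla F\|^2\le N^{C}\left(\tfrac38+\varepsilon\right)^L .$$

The upper bound comes from a statement about general observables.

**Theorem 2.** *Fix $p\in(0,1)$ and $\varepsilon>0$. There are $c,C>0$ such that the following holds for $N\ge C$ and $1\le L\le N^c$. If $O$ is Hermitian and independent of $G$ and $\theta$, with $\|O\|\le1$ and $\operatorname{Tr}[O(1+X^{\otimes N})]=0$, then*
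$$\mathbb E_{G,\theta}\,\langle\theta|O|\theta\rangle^2\le N^C\left(\tfrac38+\varepsilon\right)^L.$$

The function $F$ is a trigonometric polynomial of degree at most $N^2$ in each angle. Parseval's identity gives
$$\operatorname{Var}_\theta F\le\mathbb E_\theta\|\nabla F\|^2\le2LN^4\operatorname{Var}_\theta F.$$
Moreover, $(F+M/2)^2\le N^2\sum_{u<v}\langle\theta|Z_uZ_v|\theta\rangle^2$. So Theorem 2 implies the upper bound of Theorem 1. We prove Theorem 2 in Section 3 and the lower bound in Appendix E.

### 2.1 Individual graphs

A slightly weaker lower bound holds for every graph with an edge, at every depth.

**Proposition 1.** *For every graph and every $L\ge1$, $\operatorname{Var}_\theta F\ge M^2\,3^{-L}/(12N^7)$.*

*Proof.* Let $H=H_c+M/2$, and let $V$ be the product of layers $2,\dots,L$. The vectors $|+\rangle$ and $H|+\rangle$ lie in eigenspaces of $H_b$ whose eigenvalues differ by 2. Hence
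$$g:=\partial_{\gamma_1}F\big|_{\gamma_1=0,\ \beta_1=-\pi/4}=2\operatorname{Re}\langle+|V^\dagger HVH|+\rangle. \tag{1}$$
Cauchy–Schwarz over the Fourier coefficients in $(\gamma_1,\beta_1)$ gives
$$\operatorname{Var}_\theta F\ge\mathbb E_\theta\,g^2/(9N^7). \tag{2}$$
For $L=1$ we have $g=M/2$. For $L>1$, $g$ has the form $A+B\cos2\beta_L+B'\sin2\beta_L$, and $A+B$ is its value for the circuit without the last layer. Since $A^2+B^2/2\ge(A+B)^2/3$, induction gives $\mathbb E_\theta g^2\ge3^{1-L}M^2/4$. ∎

Markov's inequality and a union bound over $L$ now give a statement about typical instances.

**Corollary 1.** *Fix $p$ and $\varepsilon$. For suitable $c,C>0$ and $N\ge C$, a graph drawn from $G(N,p)$ satisfies, with probability at least $1-1/N$,*
$$N^{-C}3^{-L}\le\mathbb E_\theta\|\nabla F\|^2\le N^C\left(\tfrac38+\varepsilon\right)^L\quad\text{for all }L\le N^c.$$

Taking $\varepsilon=1/8$, the mean squared gradient in this range is at least inverse polynomial if $L=O(\log N)$. It is superpolynomially small if $L/\log N\to\infty$.

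### 2.2 Consequences for gradient estimation

Each entry of the second moment matrix of Ref. [1] is at most $2\operatorname{Var}_\theta F$, so Theorem 1 bounds the whole graph-averaged prior.

The estimators of Ref. [1] for $\partial_lF$ have the form $\sum_iw_iy_i$. Here $y_i$ is $\frac12[F(\theta+x_ie_l)-F(\theta-x_ie_l)]$ plus independent centered noise of variance $\sigma^2/m_i$, and $m=\sum_im_i$ is the measurement budget. Their figure of merit $\Omega$ is the normalized correlation between the estimate and the derivative. We average it over noise, angles and graphs.

**Corollary 2.** *Under the assumptions of Theorem 1, every such estimator with fixed $w_i,x_i,m_i$ satisfies $\Omega^2\le mN^C(3/8+\varepsilon)^L/\sigma^2$.*

*Proof.* The noiseless part of the estimate has mean square at most $\|w\|_1^2\,\mathbb E_G\operatorname{Var}_\theta F$. The noise has variance at least $\sigma^2\|w\|_1^2/m$. By Cauchy–Schwarz, $\Omega^2$ is at most the ratio of the two. ∎

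## 3 Path sum approach

Theorem 2 is trivial for $L<\log N$. From now on, $\log N\le L\le N^c$, where $c$ is sufficiently small and $N$ sufficiently large.

### 3.1 Paths and defects

A *frame* $z=(z^1,z^2,z^3,z^4)\in(\{\pm1\}^N)^4$ labels the two-copy matrix unit $|z^1z^2\rangle\langle z^3z^4|$. Let $\mathcal C_t$ and $\mathcal B_t$ denote conjugation by two copies of the $t$-th cost and mixer unitary. They preserve $\|\cdot\|_2$. The map $\mathcal C_t$ is diagonal in the frames, and $\mathcal B_t$ is a tensor product over the qubits.

Inserting a sum over frames at each $\mathcal C_t$ writes $\langle\theta|O|\theta\rangle^2$ as a sum over *paths* $(z_1,\dots,z_L)$. Let $\operatorname{Amp}(\mathcal P)$ be the contribution of a set $\mathcal P$ of paths.

A path can also be read as $N$ single-qubit *histories* $x_u\in\{\pm1\}^{[L]\times[4]}$. It depends on the graph only through the phase $\exp(i\sum_{u<v}J_{uv}\Phi(x_u,x_v))$, where
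$$\Phi(x,x')=\tfrac12\sum_t\gamma_t\sum_r\eta_r\,x_{t,r}x'_{t,r},\qquad\eta=(1,1,-1,-1).$$
With $c_p=p(1-p)/5$ we have $|1-p+pe^{i\alpha}|\le e^{-c_p|\alpha|_\circ^2}$. Thus, for every set $\mathcal P$ that does not depend on the graph,
$$|\mathbb E_G\operatorname{Amp}(\mathcal P)|\le W(\mathcal P):=\sum_{\mathcal P}\ \prod_uw(x_u)\prod_{u<v}e^{-c_p|\Phi(x_u,x_v)|_\circ^2}, \tag{3}$$
where
$$w(x)^2=\prod_r\prod_{t<L}\tfrac12(1+x_{t,r}x_{t+1,r}\cos\beta_t).$$

A *pairing* is one of the eight four-element subsets $\pi\subset\{\pm1\}^4$ given by $(z^3,z^4)=(\pm z^1,\pm z^2)$ or $(z^3,z^4)=(\pm z^2,\pm z^1)$, with fixed signs. A qubit whose four values lie outside $\pi$ is a *defect*. Let $d(z)$ be the least number of defects of the frame $z$ over all pairings. Let $P_\delta$ project onto the frames with $d(z)\le\delta N$.

The projector $P_0$ is a quantum channel. It is the two-copy twirl by a diagonal unitary with an independent uniform phase for each pair $\{z,-z\}$ of bit strings.

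### 3.2 Regular angles

Fix an integer $k$ and put $Q=L^k$. Cut $[L]$ into intervals of length $k$ and a remainder. An interval $I$ is *resonant* if
$$\Big|\sum_tn_t\gamma_t\Big|_\circ\le4Q^2\rho$$
for some integers $|n_t|\le8Q^2$ that are supported on $I$ and at most one earlier interval, and do not all vanish on $I$.

We call $\theta$ *$k$-regular* if at most $L/k^2$ intervals are resonant and
$$\prod_t|\sin2\beta_t\sin\gamma_t|\ge e^{-6L}. \tag{4}$$
Given the earlier angles, an interval is resonant with probability at most $L(17Q^2)^{2k}\cdot2Q^2\rho\le N^{-1/20}$. So the first condition fails with probability at most $2^LN^{-L/(20k^2)}$. The mean of $|\sin|^{-1/2}$ is at most 2, so (4) fails with probability at most $(4e^{-3})^L$. Hence
$$\Pr(\theta\text{ is not $k$-regular})\le2\cdot5^{-L}. \tag{5}$$

A time $1<t<L$ is *$\kappa$-good* if $|\sin2\beta_{t-1}|$, $|\sin2\beta_t|$ and $|\sin\gamma_t|$ are all at least $\kappa$. Under (4), at most $12L/\log(1/\kappa)+2$ times are not $\kappa$-good. Note that $|\sin2\beta|\ge\kappa$ implies $\frac12(1\pm\cos\beta)\ge\kappa^2/16$.

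### 3.3 Three estimates

The first lemma is the core of the argument. It rules out extensive interference between different layers.

**Lemma 1 (many defects).** *For every $\delta>0$ there are $k$ and $c>0$ such that the following holds for large $N$, $\log N\le L\le N^c$ and $k$-regular $\theta$. The paths with $\sum_td(z_t)\ge\delta NL$ have $W\le e^{-NL/k}$.*

Paths with few defects have to be suppressed by cancellation instead.

**Lemma 2 (few defects).** *Fix $\kappa>0$, then a sufficiently large $\ell$, then a sufficiently small $\delta>0$. There is $c'>0$ such that the following holds for large $N$, $L\le N$ and every $\theta$.*

*(i) Outside a set of graphs of probability at most $e^{-p_0N/20}$, every $\kappa$-good $t$ satisfies*
$$\|P_\delta\,\mathcal B_t\,\mathcal C_t(P_\delta-P_0)\,\mathcal B_{t-1}P_\delta\|_{2\to2}\le e^{-c'N}.$$

*(ii) Take $\ell$ consecutive times, at least half of them $\kappa$-good. Restrict the evolution across these times to any set of frame sequences with $d\le\delta N$ throughout. For every graph, the resulting map sends operators of trace norm at most 1 to operators with $\|\cdot\|_2\le2^{-N}e^{p_0N/40}$.*

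**Lemma 3 (no defects).** *Fix $\kappa>0$. There are $C_\kappa,c'>0$ such that the following holds for large $N$, $L\le N$ and every graph. Let $S$ be a set of $L-s$ times that are $\kappa$-good, and let $\mathcal P_S$ consist of the paths with $d(z_t)=0$ for all $t\in S$. Then there is $S^*\subset[L]$ with $|S^*|\ge L-3s-C_\kappa\log N$ and*
$$0\le\operatorname{Amp}(\mathcal P_S)\le2\prod_{t\in S^*}\cos^4\beta_t+e^{-c'N}.$$

The proofs are in Appendices B, C and D.

### 3.4 Proof of Theorem 2

We may assume $\varepsilon<1$. Choose $\varepsilon_0$ small in terms of $\varepsilon$, then $\kappa$ small, $\ell$ large and $\delta\le\varepsilon_0/(2\ell)$ small, in accordance with Lemma 2. Take $k$ from Lemma 1 applied with $\delta^2$. By (5), it suffices to treat $k$-regular $\theta$.

Cut $[L]$ into windows of length $\ell$. Call a window good if at least half of its times are $\kappa$-good. Let $\mathcal T$ be the set of $\kappa$-good times in the interior of good windows. By the choice of $\kappa$ and $\ell$, $|\mathcal T|\ge(1-\varepsilon_0)L$. Divide the paths into three classes.

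- $\mathcal P_1$: $d(z_t)=0$ at all but at most $\varepsilon_0L$ times of $\mathcal T$.
- $\mathcal P_2$: the path is not in $\mathcal P_1$, and more than $\delta L$ good windows contain a frame with $d>\delta N$.
- $\mathcal P_3$: all other paths.

*The class $\mathcal P_2$.* Equation (3) and Lemma 1 give $|\mathbb E_G\operatorname{Amp}(\mathcal P_2)|\le e^{-NL/k}$.

*The class $\mathcal P_3$.* Its contribution is a sum of at most $3^L$ terms, each with one of $P_0$, $P_\delta-P_0$, $1-P_\delta$ inserted at every time. In each term, at least $\varepsilon_0L/2$ times of $\mathcal T$ carry $P_\delta-P_0$ and lie in a window without $1-P_\delta$. Among them we can pick $\varepsilon_0L/6$ times at mutual distance at least 3. Since $\|O\otimes O\|_2\le2^N$, the graphs of Lemma 2(i) satisfy
$$|\operatorname{Amp}(\mathcal P_3)|\le3^L2^Ne^{-c'\varepsilon_0NL/6}\le e^{-N}.$$

For the exceptional graphs we expand differently. The indicator of $\mathcal P_3$ is a function of the variables $\mathbf 1[d(z_t)=0]$, $t\in\mathcal T$, and of one variable per good window, indicating $d\le\delta N$ throughout that window. The coefficients of its multilinear expansion have absolute sum at most $9^L$.

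A monomial without window variables describes a channel and contributes at most 1. In any other monomial, the input to the first restricted window is a state, and all later maps contract $\|\cdot\|_2$. By Lemma 2(ii), it contributes at most $e^{p_0N/40}$. Altogether,
$$|\mathbb E_G\operatorname{Amp}(\mathcal P_3)|\le e^{-N}+9^Le^{-p_0N/40}.$$

*The class $\mathcal P_1$.* Sum over the set of times in $\mathcal T$ with $d\neq0$, and expand each factor $1-P_0$. This gives at most $\sum_{i\le\varepsilon_0L}\binom Li2^i\le e^{\varepsilon_1L}$ terms $\pm\operatorname{Amp}(\mathcal P_S)$, where $S\subset\mathcal T$ and $|S|\ge(1-2\varepsilon_0)L$. Here $\varepsilon_1\to0$ as $\varepsilon_0\to0$.

Apply Lemma 3. Bound the product over $S^*$ by its sum over all subsets of $[L]$ missing at most $s_*=6\varepsilon_0L+C_\kappa\log N$ times. The mean of this sum over the angles is at most
$$\sum_{S^*\subset[L]}\left(\tfrac\varepsilon2\right)^{L-|S^*|-s_*}\left(\tfrac38\right)^{|S^*|}=\left(\tfrac2\varepsilon\right)^{s_*}\left(\tfrac38+\tfrac\varepsilon2\right)^L.$$
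For small $\varepsilon_0$, this times $2e^{\varepsilon_1L}$ is at most $N^C(3/8+\varepsilon)^L$. The other contributions for regular $\theta$ are $e^{O(L)-\Omega(N)}\le(3/8)^L$. ∎

## 4 Conclusion and outlook

On dense random graphs and for $L\le N^c$, the second moments of the randomly initialized QAOA follow the rate of a classical bit-flip process. Linear gradient estimation becomes inefficient just beyond logarithmic depth. At that point the variance is still exponentially larger than its 2-design value.

Several questions remain open.

- The exponent $c$ is small and depends on $\varepsilon$. Our upper bound says nothing about larger depths. We expect the same rate to persist until the variance reaches about $2^{-N}$.
- The edge probability is fixed. The sparse graphs simulated in Ref. [1] are not covered.
- The angles are uniform. The theorems do not restrict structured initializations such as annealing ramps.

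# Appendices

## A Reduction to a single history

**Lemma 4.** *Let $N$ be large and $L\le N^{1/100}$. Let $\mathcal X$ be a set with $\log|\mathcal X|\le3L$, let $w:\mathcal X\to(0,1]$, and let $\Phi:\mathcal X^2\to\mathbb R$ be symmetric. Define $W$ by (3). Suppose that $\mathcal P\subset\mathcal X^N$ is permutation invariant and $W(\mathcal P)\ge e^{-sN}$ with $0\le s\le L$. Then some distribution $\mu$ on $\mathcal X$ satisfies:*

*(a) $\Pr(|\Phi(x,x')|_\circ>\rho)\le\rho$ for independent $x,x'\sim\mu$;*

*(b) $\Psi(\mu):=\mathsf H(\mu)+\mathbb E_\mu\log w\ge-s-N^{-1/20}$;*

*(c) $\mu$ is within total variation $N^{-1/2}$ of a mixture of empirical distributions of elements of $\mathcal P$.*

*Proof.* Normalize the summands of $W(\mathcal P)$ to an exchangeable distribution. Then
$$\log W(\mathcal P)=\mathsf H(x_1,\dots,x_N)+N\,\mathbb E\log w(x_1)-c_p\tbinom N2\,\mathbb E|\Phi(x_1,x_2)|_\circ^2. \tag{6}$$
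Hence $\Pr(|\Phi(x_1,x_2)|_\circ>\rho)=O(LN^{-4/5})$.

The numbers $h_i=\mathsf H(x_{i+1}|x_1,\dots,x_i)\in[0,3L]$ are nonincreasing. So $h_i-h_{i+1}\le3L/\sqrt N$ for some $i\le\sqrt N$. This difference is the conditional mutual information of $x_{i+1}$ and $x_{i+2}$.

Let $\mu$ be the conditional law of $x_{i+1}$ given $x_1,\dots,x_i$. It satisfies (c) by exchangeability. By Pinsker's inequality, the probability in (a) has mean $O(\sqrt L\,N^{-1/4})\le\rho^2$. Thus (a) fails with probability at most $\rho$.

Finally, $\mathsf H(x_1,\dots,x_N)\le3L\sqrt N+Nh_i$, so (6) gives $\mathbb E\Psi(\mu)\ge-s-3L/\sqrt N$. Since $\Psi\le3L$ and $L\rho=o(N^{-1/20})$, some realization satisfies both (a) and (b). ∎

## B Many defects: proof of Lemma 1

Suppose the lemma fails for some $\delta$. For every $k$, take a counterexample with $c$ small and $N$ large in terms of $k$. In this appendix, $o(\cdot)$ refers to $k\to\infty$, and $\kappa=1/\log k$.

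Lemma 4 gives a random history $x\sim\mu$ that satisfies (a), $\Psi(\mu)\ge-2L/k$, and
$$\sum_t\min_\pi\Pr\big((x_{t,1},\dots,x_{t,4})\notin\pi\big)\ge\delta L/2. \tag{7}$$
We show that the left side of (7) is $o(L)$.

### B.1 Preliminaries

A *block* is a set $I\times\{r\}$, where $I$ is a non-resonant interval. The $O(L/k)$ coordinates outside all blocks are *exceptional*. For a set $S$ of blocks, $x_S$ consists of the coordinates in these blocks together with all exceptional coordinates. Below, $j=(t,r)$ is a coordinate in a block $b$. The sets $S$ exclude $b$, and $S^c$ is the complement among the blocks other than $b$.

Let $\bar x$ be the sum of $Q$ independent copies of $x$. Say that $S$ *determines* $j$ if
$$\mathsf H(x_j|x_S)+\mathsf H(\bar x_j|\bar x_S)\le1/L.$$
Let $f_j(S)$ be the indicator of this property. It is monotone in $S$.

A *simple $S$-difference* is $\Delta=x-\tilde x$, where $\tilde x$ is a conditionally independent copy of $x$ given $x_S$. We also call $\Delta$ an *$S$-difference* if it arises from $\bar x$ in the same way, by resampling the $Q$ summands given $\bar x_S$. If $S$ does not determine $j$, Fano's inequality shows that one of these two differences has $\Pr(\Delta_j\ne0)\ge L^{-2}$.

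Suppose $S\cup S'$ contains all blocks except at most two. Let $\Delta,\Delta'$ be independent $S$- and $S'$-differences. Then
$$\Pr\Big(\sum_r\eta_r\Delta_{t,r}\Delta'_{t,r}=0\text{ for all }t\Big)\ge1-L^{-5}. \tag{8}$$
To see this, use bilinearity to write $\Phi(\Delta,\Delta')$ as a signed sum of at most $4Q^2$ values of $\Phi$, each at two independent samples of $\mu$. By (a), $|\Phi(\Delta,\Delta')|_\circ\le4Q^2\rho$ except with probability $4Q^2\rho\le L^{-5}$. On the other hand, $\Phi(\Delta,\Delta')=\sum_tn_t\gamma_t$ with $n_t=\frac12\sum_r\eta_r\Delta_{t,r}\Delta'_{t,r}$. These integers have size at most $8Q^2$ and are supported on at most two non-resonant intervals. So they all vanish.

When only $b$ is omitted, (8) forbids $\Pr(\Delta_j\Delta_j'\neq0)\ge L^{-4}$. Therefore
$$f_j(S)+f_j(S^c)\ge1\quad\text{for all }j,S. \tag{9}$$

### B.2 Entropy balance

If $j$ has the predecessor $j^-=(t-1,r)$ in its block, put
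$$q_j=\tfrac12(1+x_jx_{j^-}\cos\beta_{t-1}),\qquad\xi_j=x_j-x_{j^-}\cos\beta_{t-1}.$$
Otherwise put $q_j=\frac12$ and $\xi_j=x_j$. Let $\mathcal F_j(S)$ be generated by $x_S$ and the coordinates of $b$ before $j$. Define
$$e_j=-\mathbb E\log q_j,\qquad D_j(S)=e_j-\mathsf H(x_j|\mathcal F_j(S)).$$
Then $D_j(S)$ is the mean relative entropy of the conditional law of $x_j$ with respect to the transition law $q_j$. In particular $D_j(S)\ge0$, and Pinsker's inequality gives
$$\|\mathbb E[\xi_j|\mathcal F_j(S)]\|_{L^2}^2\le2D_j(S). \tag{10}$$

Order the blocks arbitrarily, and let $S_j^<$ and $S_j^>$ be the blocks before and after $b$. Expand $\mathsf H(x)$ by the chain rule twice, with the blocks in this order and in the reverse order. Since $2\log w\le\sum_j\log q_j+O(L/k)$, the bound on $\Psi$ becomes
$$\sum_j\big[D_j(S_j^<)+D_j(S_j^>)-e_j+2/L\big]=O(L/k).$$
If $S$ determines $j$, then $D_j(S)\ge e_j-1/L$. By (9), every summand is therefore nonnegative. It is at least $e_j$ if both sides determine $j$. It is at least $D_j(S)$ if the side $S$ does not.

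Call $(j,S)$ *typical* if the following three conditions hold:

- the time of $j$ is $\kappa$-good;
- exactly one of $S,S^c$ determines $j$;
- the other one has $D_j\le k^{-1/2}$.

At $\kappa$-good times, $e_j\ge\kappa^2/16$. Hence, for every order, $(j,S_j^<)$ is typical for all but $o(L)$ coordinates $j$.

### B.3 A rank comparison

Order the blocks by independent uniform labels in $[0,1]$, and choose an independent uniform cut point. For $b$ after the cut, let $S_1$ be the blocks before the cut, $S_2$ those between the cut and $b$, and $S_3$ those after $b$.

Condition on $b$ lying after the cut. Each other block then falls independently into $S_i$ with probability $y_i$, where $(y_1,y_2,y_3)$ is uniform on the simplex. Each $y_i$ has density at most 2. Without the conditioning, $S_j^<$ is a random set with uniformly distributed inclusion probability. So for uniformly random $j$, all three pairs $(j,S_i)$ are typical with probability $1-o(1)$.

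We claim that
$$\Pr\big(f_j(S_1)+f_j(S_2)+f_j(S_3)=1\big)=1-o(1). \tag{11}$$
Fix the labels and the cut, and define three sets of coordinates.

- $U$ contains the $j$ with $f_j(S_j^<)=0$.
- $V_1$ contains the $j\in U$ before the cut for which $(j,S_j^<)$ is typical.
- $V_2$ contains the $j$ after the cut for which $f_j(S_1)=f_j(S_2)=0$ and both pairs are typical.

An integer variable of variance at most $Q$ has entropy at most $\frac12\log Q+2$. The chain rule thus gives
$$\mathsf H(\bar x)\le\tfrac12\big(|U|+o(L)\big)\log Q. \tag{12}$$

For a lower bound, let $g_j=\xi_j/\|\xi_j\|_{L^2}$ for $j\in V_1\cup V_2$. Here $|\xi_j|\ge\kappa^2/8$. Let $\zeta_j$ be $g_j$ minus its conditional expectation, given $\mathcal F_j(S_j^<)$ if $j\in V_1$ and given $\mathcal F_j(S_2)$ if $j\in V_2$. By (10), $\|\zeta_j-g_j\|_{L^2}=o(1)$.

Within each of $V_1$ and $V_2$, the $\zeta_j$ are martingale differences and hence orthogonal. Those in $V_1$ are functions of $x_{S_1}$. By (10), those in $V_2$ have projection $o(1)$ onto the functions of $x_{S_1}$. So the Gram matrix of the $\zeta_j$ is within squared Frobenius distance $o(L)$ of the identity.

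Consequently, the operator with columns $g_j$ has all but $o(L)$ singular values at least $1/4$. The vector $(g_j)$ is the image of $x$ under a linear map of norm at most $16/\kappa^2$. With $n=4L$, the covariance matrix of $x$ therefore has $r_0\ge|V_1|+|V_2|-o(L)$ eigenvalues that are at least $1/n$.

Let $\varphi$ be the characteristic function of $x$ on the torus $(\mathbb R/2\pi\mathbb Z)^n$, and put
$$\psi(\omega)=1-|\varphi(\omega)|^2=\mathbb E\big[1-\cos\langle\omega,x-x'\rangle\big].$$
The function $\sqrt\psi$ is even and subadditive. Take a combination $\omega$ of the $r_0$ orthonormal eigenvectors with coefficients in $[-1/n,1/n]$. Then $|\langle\omega,x-x'\rangle|\le2$, and so $\psi(\omega)\ge|\omega|^2/(2n)$.

Put $s=n\log Q/Q$. Translate the set $\{\psi\le s\}$ by all combinations with coefficients in $3\sqrt{ns}\,\mathbb Z\cap[0,1/n]$. These translates are disjoint, so the set has normalized measure at most $(9n^3s)^{r_0/2}$. Outside it, $|\varphi|^Q\le Q^{-n/2}$. By Fourier inversion, every value of $\bar x$ has probability at most $2(9n^3s)^{r_0/2}$. Since $Q=L^k$,
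$$\mathsf H(\bar x)\ge\tfrac12\big(r_0-o(L)\big)\log Q.$$

Comparison with (12) gives $|V_1|+|V_2|\le|U|+o(L)$. By monotonicity, $U\subset V_1\cup V_2$ apart from atypical coordinates, whose expected number is $o(L)$. Hence, with probability $1-o(1)$, $f_j(S_1)=f_j(S_2)=0$ implies $f_j(S_1\cup S_2)=0$. By (9), this implies $f_j(S_3)=1$. Typicality and monotonicity exclude that two of the $S_i$ determine $j$. This proves (11).

### B.4 Finding the partner

By Markov's inequality, for all but $o(L)$ coordinates $j$ we can fix $y_1,y_2,y_3\ge1/4$ with the following property. With probability $1-o(1)$, the event in (11) holds and all $(j,S_i)$ are typical. Fix such $j$ and $y$, and write $f=f_j$.

Relabel so that $\mathbb Ef(S_1)\ge1/3-o(1)$. Since $y_1\le1/2$, monotonicity and typicality give $\mathbb Ef(S_1)\le1/2+o(1)$.

For a block $B\ne b$, let $\chi_i(B)$ be the centered and normalized indicator of $B\in S_i$. Expand
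$$f(S_i)=\sum_T\hat f_i(T)\prod_{B\in T}\chi_i(B).$$
Terms with different $T$ are orthogonal. For $i\ne i'$,
$$(\mathbb E\chi_i\chi_{i'})^2=\frac{y_iy_{i'}}{(1-y_i)(1-y_{i'})}\le\frac9{25}.$$
So for $|T|\ge2$, the Gram matrix of the three products has least eigenvalue at least $7/25$. Equation (11) therefore implies $\sum_{|T|\ge2}\hat f_1(T)^2=o(1)$.

Thus the two-valued variable $f(S_1)$ has variance at least $2/9-o(1)$ and is $L^2$-close to an affine function of the independent bounded variables $\chi_1(B)$. By the Berry–Esseen theorem, the coefficients cannot all be small. Some block $b^*$ has $|\hat f_1(\{b^*\})|\ge c_0$, for an absolute constant $c_0>0$.

With probability at least $c_0$, the set $S=S_1\setminus\{b^*\}$ then has $f(S)=0$ and $f(S\cup\{b^*\})=1$. With probability $1-o(1)$, both $(j,S)$ and $(j,S\cup\{b^*\})$ are typical. We obtain a partition $S,\{b\},\{b^*\},S'$ of the blocks with
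$$D_j(S),\ D_j(S')\le k^{-1/2}.$$
By Pinsker's inequality, with probability $1-o(1)$ both values of $x_j$ have conditional probability at least $\kappa^2/32$ given $x_S$. The same holds given $x_{S'}$.

Take independent simple differences $\Delta=x-\tilde x$ for $S$ and $\Delta'=x'-\tilde x'$ for $S'$. Outside a set of pairs $(x,x')$ of probability $o(1)$,
$$\Pr(\Delta_j\Delta'_j\ne0\mid x,x')\ge(\kappa^2/32)^2. \tag{13}$$
By (8), the block $b^*$ must therefore contain a coordinate $j^*=(t,r^*)$ with the same time as $j$.

A nonzero entry of $\Delta$ is twice the corresponding entry of $x$, and likewise for $\Delta'$. So (8) and (13) show that
$$\eta_rx_jx'_j+\eta_{r^*}x_{j^*}x'_{j^*}=0$$
with probability $1-o(1)$. By independence,
$$(\mathbb E\,x_jx_{j^*})^2=-\eta_r\eta_{r^*}+o(1).$$
Hence $\eta_{r^*}=-\eta_r$, and $x_jx_{j^*}$ equals a fixed sign with probability $1-o(1)$.

At all but $o(L)$ times, each of the four coordinates has such a partner. A subgraph of $K_{2,2}$ without isolated vertices contains a perfect matching. This matching and its signs form a pairing that holds with probability $1-o(1)$. This contradicts (7). ∎

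## C Few defects: proof of Lemma 2

### C.1 One qubit

Let $R=e^{-i\beta X/2}$ with $|\sin2\beta|\ge\kappa$. Let $T_{\pi'\pi}$ be the $4\times4$ submatrix of conjugation by $R^{\otimes2}$ with columns in $\pi$ and rows in $\pi'$. It is a contraction.

For equal pairings, $T_{\pi\pi}=\Theta\otimes\Theta$, where $\Theta$ is the symmetric stochastic matrix with eigenvalues $1$ and $\cos\beta$. It preserves the norm of constant vectors only.

For $\pi\ne\pi'$ we claim $\|T_{\pi'\pi}\|<1$. The operators supported on a pairing are the products $\Pi\Lambda$, with $\Lambda$ diagonal and $\Pi$ a fixed element of the group generated by $X\otimes1$ and the swap. This group commutes with $R^{\otimes2}$. Norm 1 would therefore give
$$A:=R^{\otimes2}\Lambda R^{\dagger\otimes2}=\Pi\Lambda'\neq0,$$
with $\Pi\ne1$ and $\Lambda,\Lambda'$ diagonal. The diagonal of $A$ is $\Theta\otimes\Theta$ applied to that of $\Lambda$, so it is nonzero. Hence some computational basis vector is fixed by $\Pi$ and is an eigenvector of $A$. It overlaps every vector of the rotated basis, so $A$ is a nonzero scalar. This contradicts $\Pi\ne1$.

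By compactness, there is $c_\kappa>0$ such that the following matrices have norm at most $1-c_\kappa$:

(A) any $T_{\pi'\pi}$ with a row deleted;

(B) any $T_{\pi''\pi}\operatorname{diag}(e^{i(h_1z^1+h_2z^2)})\,T_{\pi\pi'}$ with $\max_i|\sin h_i|\ge\kappa/2$, where the two mixer angles may differ.

### C.2 Proof of (i)

A *cell* is the set of frames with a prescribed pairing, a prescribed set of at most $\delta N$ defects, and prescribed values on the defects. Its projector is a tensor product over the qubits. The cells cover the frames with $d\le\delta N$. There are at most $e^{\delta'N}$ cells, where $\delta'\to0$ as $\delta\to0$.

Fix a $\kappa$-good $t$ and a nonzero $a\in\{0,\pm1\}^N$ with at most $\delta N$ nonzero entries. For $v$ outside the support of $a$, the events
$$|\sin(\gamma_t(Ja)_v)|\ge\kappa/2$$
are independent. Each has probability at least $p_0$, because $|\sin h|+|\sin(h\pm\gamma_t)|\ge\kappa$. By the Chernoff bound, at least $p_0N/4$ of them occur, except with probability $e^{-p_0N/16}$. For small $\delta$, this holds for all $t$ and $a$ except with probability $e^{-p_0N/20}$. Fix such a graph.

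Consider a cell with at least one defect. Write its pairing as $z^{r(i)}=s_iz^i$ for $i=1,2$, and put $a^i=(z^i-s_iz^{r(i)})/2$. These vectors are constant on the cell, supported on the defects, and not both zero. On the cell, $\mathcal C_t$ is a constant phase times
$$\prod_{v\text{ not a defect}}\exp\big(i\gamma_t[(Ja^1)_vz_v^1+(Ja^2)_vz^2_v]\big).$$
Insert this cell at time $t$ and arbitrary cells at times $t\pm1$. The result is a tensor product of contractions, at least $(p_0/4-3\delta)N$ of which are of type (B). The sum over all triples of cells has norm at most $e^{3\delta'N}(1-c_\kappa)^{(p_0/4-3\delta)N}$.

The sum of the projectors of the cells with defects differs from $P_\delta-P_0$ by a diagonal operator of norm at most $e^{\delta'N}$. This operator is supported on frames that lie in two cells with different pairings. On the intersection of two such cells, at least $(1-2\delta)N$ qubits are confined to a proper subset of a pairing. By (A), applied to $\mathcal B_{t-1}$, the correction contributes at most $e^{4\delta'N}(1-c_\kappa)^{(1-3\delta)N}$.

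Both bounds are $e^{-\Omega(N)}$ for small $\delta$. ∎

### C.3 Proof of (ii)

A cell contains at most one matrix position in each row and column. So the entries of the input on one cell have absolute sum at most its trace norm.

Fix a sequence of $\ell$ cells and take absolute values of all transition amplitudes. For each qubit we obtain nonnegative matrices whose row and column sums are at most 1, by Cauchy–Schwarz.

At least $(1-\ell\delta)N$ qubits are never defects. For these, at least $\ell/2-1$ of the $4\times4$ matrices have all entries at least $\lambda=(\kappa/4)^4$. Let $v\ge0$ be a vector with sum at most 1. The largest entry of its image under such a matrix is at most $(1-4\lambda)\max v+\lambda$. Hence every entry of the product is at most $1/4+\alpha$, where $\alpha=(1-4\lambda)^{\ell/2-1}$.

Every entry of the output is thus at most $e^{\ell\delta'N}(1/4+\alpha)^{(1-\ell\delta)N}$. At most $e^{\delta'N}4^N$ entries are nonzero. Taking $\ell$ large and then $\delta$ small gives the claim. ∎

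## D No defects: proof of Lemma 3

The quantity $\operatorname{Amp}(\mathcal P_S)$ is the mean of $\langle O\rangle^2$ after inserting independent random diagonal unitaries $U_t$ at the times $t\in S$. We work in the sector $X^{\otimes N}=1$, with basis $(|z\rangle+|{-z}\rangle)/\sqrt2$. The compression of $O$ to this sector is traceless. Let
$$S'=\{t\in S:t-1\in S\},\qquad S''=\{t\in S':t+1\in S'\},$$
so that $|S''|\ge L-3s$. Condition on the $U_t$ with $t\notin S'$.

*Variance.* Let $t\in S'$, and let $\mathsf p_a$ be the basis probabilities at time $t$. The variance of $\langle O\rangle$ over $U_t$ alone is
$$\sum_{a\ne b}\mathsf p_a\mathsf p_b|O'_{ab}|^2\le\sum_a\mathsf p_a^2,$$
where $O'$ is the observable evolved back to time $t$. Averaging over the phases of $U_{t-1}$ gives $\mathbb E\mathsf p_a^2\le2(\mathbb E\mathsf p_a)^2$ and $\mathbb E\mathsf p_a\le4(1-\kappa^2/16)^N$. By the Efron–Stein inequality, the mean conditional variance is $e^{-\Omega(N)}$.

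*Mean.* The conditional mean is obtained by completely dephasing at the times in $S'$. For $t\in S''$, the $t$-th mixer stands between two dephasings and acts as a stochastic matrix. Up to the interference between $z$ and $-z$, it flips each bit independently with probability $\sin^2(\beta_t/2)$. The interference terms have absolute sum at most $|\sin\beta_t|^N$ in each column. Dropping them changes the mean by $e^{-\Omega(N)}$.

For the modified process, track $\chi=2^{N-1}\operatorname{Tr}\varrho^2$, where $\varrho$ is the current state. All steps are unital channels, so $\chi$ never increases. At $t\in S''$, the state is an even probability density $h$ on the cube, with $\chi=\|h\|_{L^2}^2$. The step is the noise operator $\mathsf T_a$ with $a=\cos\beta_t$.

Hypercontractivity [19] states that $\|\mathsf T_ah\|_{L^2}\le\|h\|_{L^{1+a^2}}$. With Hölder's inequality and $\|h\|_{L^1}=1$, it shows that $\log\chi$ is multiplied by at most
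$$\frac{2a^2}{1+a^2}\le1-\frac{\kappa^2}8.$$
So $\chi\le2$ after the first $C_\kappa\log N$ times of $S''$.

Let $S^*$ consist of the remaining times of $S''$. If there are none, the lemma is trivial. Since $h$ is even, each of these times multiplies $\chi-1$ by at most $\cos^4\beta_t$. Finally, $(\operatorname{Tr}O\varrho)^2\le\chi-1$ by Cauchy–Schwarz. ∎

## E Proof of the lower bound in Theorem 1

For $L<\log N$, the bound follows from Proposition 1. Otherwise, number the layers of $V$ in (1) as $1,\dots,n$, with $n=L-1$, and put $\tau=L^{-5}$.

Call their angles *generic* if both of the following hold:

- $|\sin2\beta_t|\ge L^{-2}$ for all $t$;
- $|\sum_tn_t\gamma_t|_\circ>4\rho$ for all integer vectors with $|n_t|\le2$ and one or two nonzero entries.

We show that for generic angles
$$\mathbb E_G\,g=\frac p2\binom N2\prod_{t=1}^n\cos^2\beta_t+O(e^{-\sqrt N}). \tag{14}$$
The product is at least $(2L^2)^{-2L}$, so (14) gives $\mathbb E_G\,g^2\ge\prod_t\cos^4\beta_t$. Under the probability density $\prod_t\frac83\cos^4\beta_t$, the angles are generic with probability $1-O(1/L)-O(L^2\rho)$. Hence $\mathbb E_{G,\theta}\,g^2\ge\frac12(3/8)^n$, and (2) completes the proof.

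### E.1 Spread paths

We now expand a single state vector. A path $\mathbf y$ of length $i\le n$ consists of $N$ rows $y_u\in\{\pm1\}^i$. For the inputs $|+\rangle$ and $Z_aZ_b|+\rangle$, its squared amplitude is $\prod_u\nu(y_u)$. Here $\nu$ is the Markov chain with uniform start and flip probabilities $\sin^2(\beta_t/2)\in[\tau,1-\tau]$.

Put $\phi(y,\tilde y)=\frac12\sum_t\gamma_ty_t\tilde y_t$. A path is *spread* if, for every nonzero $\omega\in\{0,\pm2\}^i$, at least $\tau N/2$ rows have $|\phi(\omega,y_u)|_\circ>2\rho$. Prefixes of spread paths are spread.

Let $t$ be the last index with $\omega_t\neq0$. The two values of the $t$-th entry of a row change $\phi$ by $2\gamma_t$. So each row qualifies with probability at least $\tau$, and
$$\nu^{\otimes N}(\text{not spread})\le3^Le^{-\tau N/8}. \tag{15}$$

For pairs of paths, define $W$ by (3), with histories $x=(y,y')$ and
$$w(x)=\sqrt{\nu(y)\nu(y')},\qquad\Phi(x,\tilde x)=\phi(y,\tilde y)-\phi(y',\tilde y').$$

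**Lemma 5.** *For generic angles and $i\le n$, the pairs of spread paths of length $i$ with $\mathbf y'\ne\pm\mathbf y$ have $W\le e^{-N^{2/3}}$.*

*Proof.* First consider pairs for which, for some $s\in\{\pm1\}^i$, the entrywise relation $y'_u=sy_u$ fails in only $r\le\tau N/4$ rows.

If $r=0$, then $s_t\ne s_{t+1}$ for some $t$. The total weight for this $s$ is at most $|\sin\beta_t|^N\le(1-\tau)^N$.

If $r\ge1$, take a row $u$ where the relation fails and a row $v$ where it holds. Then $\Phi(x_u,x_v)=\phi(y_u-sy_u',y_v)$. For each such $u$, at least $\tau N/4$ rows $v$ have $|\Phi|_\circ>2\rho$. These pairs contribute at most
$$2^L\sum_{r\ge1}\big(N4^Le^{-c_p\rho^2\tau N}\big)^r.$$
Both contributions are far below $e^{-N^{2/3}}$.

Suppose the remaining pairs had $W\ge e^{-\rho N}$. Lemma 4 would give a law $\mu$ with property (a) and $\Psi(\mu)\ge-2N^{-1/20}$. By (c), it would also satisfy
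$$\mu(|\phi(\omega,y)|_\circ>2\rho)\ge\tfrac\tau3,\quad\mu(|\phi(\omega,y')|_\circ>2\rho)\ge\tfrac\tau3,\quad\mu(y'=sy)\le1-\tfrac\tau5 \tag{16}$$
for all $\omega\neq0$ and all $s$. Call a quantity *negligible* if it is at most $L^{O(1)}N^{-\Omega(1)}$, with absolute constants.

Resample $y'$ given $y$, and let $\omega$ be the difference of the two samples. By (a), an independent $\tilde x\sim\mu$ has $|\phi(\omega,\tilde y')|_\circ\le2\rho$ with probability at least $1-2\rho$. By (16), $\Pr(\omega\ne0)\le6\rho/\tau$. So $\mathsf H(y'|y)$ is negligible by Fano's inequality, and likewise $\mathsf H(y|y')$.

Up to a negligible error, $-2\Psi(\mu)$ is therefore the sum of the relative entropies of the two marginals with respect to $\nu$. By Pinsker's inequality, both marginals are negligibly close to $\nu$.

By (a), all $x$ outside a set of $\mu$-measure $\sqrt\rho$ satisfy $\Pr_{\tilde x}(|\Phi(x,\tilde x)|_\circ>\rho)\le\sqrt\rho$. Fix $t$. Flipping one entry changes $\nu$ by a factor of at most $\tau^{-2}$. So there are two such $x$ whose first components differ exactly at $t$. Subtracting their relations gives $\omega\in\{0,\pm2\}^i$ with
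$$|\gamma_t\tilde y_t-\phi(\omega,\tilde y')|_\circ\le2\rho,$$
except with negligible probability.

Suppose $\omega_{t'}\ne0$ for some $t'\ne t$. The same flipping argument gives two vectors $\tilde y'$ that differ only at $t'$ and both have $\phi(\omega,\tilde y')$ within $2\rho$ of $\pm\gamma_t$ modulo $2\pi$. Then $2\gamma_{t'}$ is within $4\rho$ of $0$ or $\pm2\gamma_t$, which genericity excludes. It also excludes $\omega=0$.

Thus $\omega$ is supported on $t$, and genericity forces $\tilde y'_t=s_t\tilde y_t$ with $s_t=\omega_t/2$, except with negligible probability. A union bound over $t$ contradicts the last part of (16). ∎

### E.2 Proof of (14)

After each cost layer, discard the paths that are no longer spread. The graph average of the squared norm of the vector discarded at time $i$ is a sum over pairs of paths with spread prefixes and a common endpoint. There are three cases.

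- Equal prefixes contribute at most the bound (15).
- Opposite prefixes contribute at most $|\sin\beta_{i-1}|^N$.
- For all other prefixes, the phases at time $i$ cancel, and the sum over the endpoint costs a factor of at most 1 by Cauchy–Schwarz. Lemma 5 applies.

By unitarity and the triangle inequality, restricting to spread paths changes $V|+\rangle$ and $VZ_aZ_b|+\rangle$ by at most $e^{-N^{3/5}}$ in root mean square over the graph.

It remains to evaluate
$$\mathbb E_G\big[J_{uv}J_{ab}\langle+|V^\dagger Z_uZ_vVZ_aZ_b|+\rangle\big]$$
on spread paths. The two entries of $J$ change the bound (3) by at most a constant factor. So Lemma 5 removes the pairs with $\mathbf y'\ne\pm\mathbf y$. The pairs with $\mathbf y'=-\mathbf y$ vanish, since $Z_uZ_v$ conjugated by the last mixer acts on two qubits only.

For $\mathbf y'=\mathbf y$, the phases cancel. By (15), we may drop the restriction to spread paths. What is left is
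$$\mathbb E[J_{uv}J_{ab}]\,\cos^2\beta_n\ \mathbb E_{\nu^{\otimes N}}\big[y_{a,1}y_{b,1}y_{u,n}y_{v,n}\big].$$
This equals $p\prod_{t\le n}\cos^2\beta_t$ if $\{a,b\}=\{u,v\}$, and 0 otherwise. Summing over both pairs of vertices in (1) gives (14). ∎
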